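\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\large\textbf{On the Skitovich--Darmois theorem for $n$ random variables on finite-dimensional locally compact Abelian groups}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $X$ be a second countable locally compact Abelian group of finite dimension, and let $\delta_1,\dots,\delta_n$ be topological automorphisms of $X$. We study independent random variables $\xi_j$ with non-vanishing characteristic functions for which $\xi_1+\dots+\xi_n$ and $\delta_1\xi_1+\dots+\delta_n\xi_n$ are independent. For every $n$ and every regular system of coefficients we give a necessary and sufficient condition for this independence to force all $\xi_j$ to be Gaussian. A system is regular, for instance, if the differences $\delta_j-\delta_l$ have finite kernels on the maximal torus, and all systems are regular if $X$ does not contain $\T^2$. We then consider arbitrary coefficients on $\R^b\times\T^m$, $m\ge1$, for which the $\xi_j$ can be absolutely continuous. Such coefficients never characterize the Gaussian distribution. For $n\ge6$ they do not characterize it even modulo a finite subgroup, whereas for each $n\le5$ some such coefficients on a suitable torus do. The proofs rest on a comparison of an arbitrary solution with the Gaussian solution of maximal rank.

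\bigskip

\noindent\textbf{1. Introduction}

\bigskip

\noindent The normal law can be recognized from the independence of two linear statistics.

\textbf{The Skitovich--Darmois theorem} (\cite[Ch.~3]{KLR}). \textit{If two linear combinations of $n\ge2$ independent real random variables have nonzero coefficients and are independent, then each of the random variables is Gaussian.}

Ghurye and Olkin extended this to random vectors and invertible matrices. On a locally compact Abelian group $X$, always assumed second countable, the coefficients are topological automorphisms. After replacing each $\xi_j$ by its image under an automorphism, the forms become
$$L_1=\xi_1+\dots+\xi_n,\qquad L_2=\delta_1\xi_1+\dots+\delta_n\xi_n,\qquad \delta_j\in{\rm Aut}(X),\quad n\ge2.$$
We call $(\mu_1,\dots,\mu_n)$ a \emph{solution} if the characteristic functions of the distributions $\mu_j$ do not vanish and $L_1,L_2$ are independent when the $\xi_j$ are independent with distributions $\mu_j$. A solution is called Gaussian, degenerate or absolutely continuous if all the $\mu_j$ are. Let $\T$ be the circle group.

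\textbf{Theorem A} (Feldman \cite{F03}). \textit{If $X$ has no subgroup topologically isomorphic to $\T$, then every solution is Gaussian.}

For the remaining groups Feldman and Myronyuk \cite{FM18} posed the following problem.

\textbf{Problem 1.} \textit{Given $X$ and $\delta_1,\dots,\delta_n$, describe the solutions.}

The known answers concern $n=2$. They cover $\T$ \cite{BES}, the products of $\T$ with $\R$ or with a solenoid \cite{FM11}, and groups not containing $\T^2$ \cite{FM18}. In these cases a solution is Gaussian up to convolution with signed measures on a subgroup of order 2. For $X=\T^2$ and $n=2$, the coefficients having only Gaussian solutions were found in \cite{MF08}. Three forms in three variables on cylinders were treated in \cite{FM15}. Recent work deals with complex measures on $\T$ and $\R$ \cite{Sa} and with infinite forms on groups without circles \cite{F26}. We know of no earlier criterion for two forms in $n\ge3$ variables on groups containing tori.

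In this article $n$ is arbitrary and the connected component of zero of $X$ has finite dimension. The Gaussian solution of maximal rank, which is found from a linear matrix equation, is carried by certain subgroups $G_j$. We show that these subgroups control all solutions. For any coefficients, $\mu_j$ gives positive mass to a coset of $G_j$. If $G_j$ meets the kernels of the $\delta_j-\delta_l$ on the maximal torus trivially, then $\mu_j$ is concentrated on such a coset and its characteristic function is the exponential of a polynomial of a special form (Theorem~1).

This leads to the main result (Theorem~2). For a regular system of coefficients there are exactly two obstructions to the Skitovich--Darmois theorem, and both live on the largest tori $T_j\subset G_j$. One is a nonzero element of $T_j$ at which $\delta_j$ agrees with another coefficient. The other is a system of cubic phases on the character groups of the $T_j$. Regularity is defined in Section~3. It holds whenever the kernels just mentioned are finite, and for all coefficients if $X$ does not contain $\T^2$.

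The last section needs no regularity assumption. Let $X=\R^b\times\T^m$, $m\ge1$, and suppose that an absolutely continuous solution exists. Then a non-Gaussian one exists too (Theorem~3). One may still ask for the weaker conclusion of \cite{FM18}, namely that all solutions are Gaussian modulo a finite subgroup. We prove that this is impossible for $n\ge6$, and that it does occur for each $n\le5$ on a suitable torus (Theorem~5).

We do not decide whether the conditions of Theorem~2, which are always necessary, are sufficient for irregular systems. Nor do we treat infinite-dimensional groups. Remark~3 shows that they behave differently, and that one assertion of \cite{FM18} fails for them.

The finite difference method of Lemma~2 is standard \cite{KLR,F08}. Perturbations by signed measures as in Lemma~5 appear in \cite{BES,MF08}, and the quadratic signs in Theorem~3 go back to \cite{F86}. The main new tool is the averaging argument of Lemma~4. It combines heat semigroups with the facial reduction of convex optimization \cite{BW}.

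We fix some notation. Let $Y$ be the character group of $X$, let $(x,y)$ be the value of $y\in Y$ at $x\in X$, and let $\eps_j$ be the adjoint of $\delta_j$. We write $\hat\mu$ for the characteristic function of $\mu$, $\bar\mu$ for the reflection of $\mu$, and $E_x$ for the unit mass at $x$. A distribution is Gaussian if $\hat\mu(y)=(x,y)e^{-\varphi(y)}$, where $\varphi\ge0$ is continuous and $\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v)$. The forms $L_1,L_2$ are independent exactly when \cite[\S10.1]{F08}
\begin{equation}\label{sd}
\prod_j\hat\mu_j(u+\eps_jv)=\prod_j\hat\mu_j(u)\prod_j\hat\mu_j(\eps_jv),\qquad u,v\in Y.
\end{equation}
Shifts of a solution are solutions, and so are the distributions of $N\xi_j$ for an integer $N$. We say that functions $f_j$ satisfy (\ref{add}) if for some $P,Q$
\begin{equation}\label{add}
\sum_jf_j(u+\eps_jv)=P(u)+Q(v),\qquad u,v\in Y.
\end{equation}
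Put $\Delta_hf(y)=f(y+h)-f(y)$. A function $\theta:\Z^a\to\R/\Z$ is a polynomial of degree at most $\ell$ if its differences of order $\ell+1$ vanish. By Newton's formula it is then the reduction of a real polynomial of degree at most $\ell$. We call $\theta$ odd if $\theta(0)=0$ and $\theta(-k)=-\theta(k)$. For a function $g$ on $\R^d$ put $\hat g(x)=\int g(y)e^{i\langle x,y\rangle}dy$.

\bigskip

\noindent\textbf{2. Comparison of an arbitrary solution with the Gaussian solution of maximal rank}

\bigskip

We use only the finite-dimensional part of the reduction in \cite{FM18}.

\textbf{Lemma 1} (\cite[Theorem 1, Remark 1, Proposition 1]{FM18}). \textit{Let the connected component of zero of $X$ have finite dimension. There is a continuous monomorphism $p:\R^b\times\T^m\to X$ onto the arc component of zero with the following properties. The maps $p^{-1}\delta_jp$ are topological automorphisms. The distributions in any solution are shifts of images $p(\lambda_j)$, where the $\lambda_j$ satisfy $(\ref{sd})$ with the coefficients $p^{-1}\delta_jp$.}

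The adjoint of $p$ has dense range. Hence $p(\lambda_j)$ is Gaussian if and only if $\lambda_j$ is. Also, the $u$ and the $v$ at which the two products on the right of (\ref{sd}) for the $\lambda_j$ are nonzero form open dense sets. Every character is $u+\eps_jv$ with such $u,v$, so $\hat\lambda_j$ does not vanish.

Thus we may and shall assume that $X=\R^b\times\T^m$. For a general finite-dimensional group, all objects defined below refer to this model. Put $T=\T^m$, $d=b+m$ and $Y=\R^b\times\Z^m\subset\R^d$. Let $\Pi:\R^d\to X$ be the covering with $(\Pi x,y)=e^{i\langle x,y\rangle}$, and let $\Lambda=\{0\}\times2\pi\Z^m$ be its kernel. We regard $\delta_j$ as a matrix preserving $\Lambda$, so that $\eps_j$ is its transpose.

Gaussian distributions with $\hat\gamma_j(y)=\exp\{-\langle A_jy,y\rangle\}$, where the $A_j$ are symmetric positive semidefinite, form a solution exactly when
\begin{equation}\label{gauss}
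\delta_1A_1+\dots+\delta_nA_n=0.
\end{equation}
Fix such a solution $(\gamma_j)$ with the largest sum of ranks, and let $V_j$ be the range of $A_j$. Solutions of (\ref{gauss}) can be added, so $V_j$ contains the range of the $j$th matrix of every positive semidefinite solution. Put
$$R_j=V_j^\perp,\quad G_j=\Pi(V_j),\quad \Lambda_j=V_j\cap\Lambda,\quad T_j=\Pi({\rm span}\,\Lambda_j),$$
$$K_{jl}=\{x\in T:\ \delta_jx=\delta_lx\},\qquad j\ne l.$$
The group $T_j$ is a torus and contains all elements of finite order of $G_j$. Let $D_j$ be its character group and $r_j:Y\to D_j$ the restriction map. We extend $r_j$ linearly to $\R^d\to D_j\otimes\R$.

For a solution put $\nu_j=\mu_j*\bar\mu_j$ and $\psi_j=-\log\hat\nu_j\ge0$. The $\psi_j$ satisfy (\ref{add}) with $P=\sum\psi_j$ and $Q=\sum\psi_j\circ\eps_j$. The $\R/\Z$-valued phases $\frac1{2\pi}\arg\hat\mu_j$ also satisfy (\ref{add}).

\textbf{Lemma 2.} \textit{If functions $f_j$ satisfy $(\ref{add})$, then all differences of order $n+1$ of $P$ and $Q$ vanish, and}
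\begin{equation}\label{diff}
\Delta_h\Delta_{h'}\prod_{l\ne j}\Delta_{(\eps_j-\eps_l)h_l}f_j=0,\qquad h,h',h_l\in Y.
\end{equation}

\textbf{Proof.} Differencing (\ref{add}) along $(-\eps_lh_l,h_l)$ removes the $l$th term. Do this for all $l\ne j$, and remove $Q$ and $P$ by differencing along $(h,0)$ and $(0,\eps_j^{-1}h')$. This gives (\ref{diff}). Removing all $n$ terms on the left and then one of $P,Q$ gives the first assertion. $\Box$

In particular, for $f_j=\psi_j$ the functions $P,Q$ are ordinary polynomials of degree at most $n$, and $0\le\psi_j\le P$.

\textbf{Lemma 3.} \textit{Let $\mu_j$ be finitely many distributions on $\R^a\times\T^c$ with $\prod|\hat\mu_j|^2=e^{-P}$, where $P$ is a polynomial. After shifts by elements of $\R^a$,
$$\hat\mu_j(s,k)=\hat\mu_j(0,k)\exp\{-\langle B_js,s\rangle-\langle b_j(k),s\rangle\},\qquad s\in\R^a,\ k\in\Z^c,$$
with real matrices $B_j$ and real vectors $b_j(k)$.}

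\textbf{Proof.} By the theorems of Marcinkiewicz and Cram\'er, the projections of the $\mu_j$ on $\R^a$ are Gaussian. After shifts, $\hat\mu_j(s,0)=e^{-B_j[s]}$, where $B[s]=\langle Bs,s\rangle$. Hence for fixed $k$ the function $F_j(z)=\hat\mu_j(z,k)$ is entire and $|F_j(s+i\sigma)|\le e^{B_j[\sigma]}$. The identity $\prod F_j(z)\overline{F_j(\bar z)}=e^{-P(z,k)}$ shows that $F_j$ has no zeros. So $\log F_j$ is a polynomial of degree at most 2. Write its quadratic coefficient as $-(B+iB')$ and its linear coefficient as $-(b+ib')$, with $B,B'$ real symmetric and $b,b'$ real. The bound becomes
$$-B[s]+B[\sigma]+\langle2B's+b',\sigma\rangle-\langle b,s\rangle+\log|F_j(0)|\le B_j[\sigma].$$
Taking $\sigma=0$ and $s=0$ in turn, we see that $B=B_j(k)$ satisfies $0\le B_j(k)\le B_j$. The matrix $2\sum B_j(k)$ is the quadratic coefficient of $P(\cdot,k)$. It is a bounded polynomial in $k$, and so equals its value $2\sum B_j$ at $k=0$. Therefore $B_j(k)=B_j$. The inequality now bounds a linear function of $\sigma$ from above, so $B'=0$ and $b'=0$. $\Box$

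Let $\omega$ be the product of Lebesgue and counting measure on $Y$, regarded as a measure on $\R^d$. Poisson's formula reads $\int g\,d\omega=\sum_{\lambda\in\Lambda}\hat g(\lambda)$. The measure $M_j=\psi_j\omega$ is positive and tempered, and its Fourier transform is $\Lambda$-periodic. Write the support of this transform as $\Pi^{-1}(\Sigma_j)$. Lemma~3 gives $\Delta_h^3\psi_j=0$ for $h\in\R^b$, so $\Sigma_j\subset T$. If $x\in T$ lies in no $K_{jl}$, $l\ne j$, we can choose all the increments in (\ref{diff}) to be characters that are nontrivial at $x$. Hence
\begin{equation}\label{spec}
\Sigma_j\subset\bigcup_{l\ne j}K_{jl}.
\end{equation}

Choose a Schwartz function $\rho>0$ on $\R^d$ with integral 1 such that $\hat\rho$ is supported in a ball about zero of radius less than $2\pi/(1+\max\|\eps_j\|)$. Put $\rho_j(y)=\int\rho(y-\eps_jw)\rho(w)dw$. Let $\mathcal H_j$ be the weak$^*$ closed convex hull, in the space of tempered distributions, of the translates of $M_j$ by vectors of $R_j$. Its elements are positive measures.

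\textbf{Lemma 4.} \textit{There are $R_j$-invariant measures $M_j^*\in\mathcal H_j$ such that}
\begin{equation}\label{smooth}
\sum_j(M_j^**\rho_j)(u+\eps_jv)=(P*\rho)(u)+(Q*\rho)(v),\qquad u,v\in\R^d.
\end{equation}

\textbf{Proof.} \textbf{1.} The $M_j$ themselves satisfy (\ref{smooth}). To see this, write (\ref{add}) for the $\psi_j$ at $(u',v')$, multiply by $\rho(u-u')\rho(v-v')$ and integrate against $\omega\times\omega$. With $y=u'+\eps_jv'$, the $j$th term becomes
$$\int\psi_j(y)\int\rho(u-y+\eps_jv')\rho(v-v')\,d\omega(v')\,d\omega(y).$$
The inner integrand has Fourier transform supported in $|x|<2\pi$. By Poisson's formula we may replace $\omega$ there by Lebesgue measure, which gives $\rho_j(u+\eps_jv-y)$. The right-hand side is treated in the same way.

For subspaces $U_j\supset V_j$ let $\mathcal K(U)$ be the set of tuples $(M_j')\in\prod\mathcal H_j$ that satisfy (\ref{smooth}) and in which $M_j'$ is $U_j^\perp$-invariant. This set is closed and convex. All terms on the left of (\ref{smooth}) are nonnegative and $\rho_j>0$. Hence the unit ball about $y$ has $M_j'$-mass at most $C(1+|y|)^n$, uniformly on $\mathcal K(U)$, and so $\mathcal K(U)$ is compact. It is nonempty when all $U_j=\R^d$. It suffices to show that if $\mathcal K(U)\ne\emptyset$ and some $U_j\ne V_j$, then $\sum\dim U_j$ can be decreased with $\mathcal K(U)$ staying nonempty.

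\textbf{2.} Consider tuples $(A_j')$ of symmetric matrices with ranges in $U_j$. By the maximality of the $V_j$, the subspace $\sum\delta_jA_j'=0$ misses the open cone on which every $A_j'$ is positive definite on $U_j$. So there is a matrix $B$ such that the functional ${\rm tr}(B\sum\delta_jA_j')$ is positive on this cone. The quadratic forms
$$q_j(x)=\langle B\delta_jx,x\rangle,\qquad x\in U_j,$$
are therefore nonnegative and not all zero. By (\ref{gauss}), $q_j$ vanishes on $V_j$. Let $U_j'\supset V_j$ be the kernel of $q_j$, and let $W_j\subset R_j$ be its orthogonal complement in $U_j$. For $t>0$ let $\sigma_{j,t}$ be the Gaussian measure on $W_j$ whose characteristic function equals $e^{-tq_j}$ on $U_j$.

\textbf{3.} The map $(M_j')\mapsto(M_j'*\sigma_{j,t})$ preserves $\mathcal K(U)$. Only (\ref{smooth}) has to be checked. The function $M_j'*\rho_j$ is $U_j^\perp$-invariant, so it is the Fourier transform of a compactly supported distribution $\Xi_j$ on the space $U_j$. The $j$th term of (\ref{smooth}) is the transform of the image of $\Xi_j$ under $x\mapsto(x,\delta_jx)$. The terms on the right are transforms of images of compactly supported distributions under $x\mapsto(x,0)$ and $x\mapsto(0,x)$. Multiply the resulting identity of distributions on $\R^d\times\R^d$ by the smooth function $\exp\{-t\langle Bx_2,x_1\rangle\}$. This leaves the right-hand side unchanged and replaces $\Xi_j$ by $e^{-tq_j}\Xi_j$, as required.

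\textbf{4.} These maps are continuous and affine, and they commute. By the Markov--Kakutani theorem they have a common fixed point $(M_j')$ in $\mathcal K(U)$. If $g\ge0$ is smooth with compact support, then $M_j'*g$ is fixed by a nondegenerate heat semigroup along $W_j$. On each coset of $W_j$ it is thus a nonnegative harmonic function in suitable coordinates, and hence constant. So $M_j'$ is $W_j$-invariant and $\mathcal K(U')\ne\emptyset$. $\Box$

\textbf{Theorem 1.} \textit{Let $(\mu_j)$ be a solution on $X=\R^b\times\T^m$.}

(i) \textit{For every $j$, some coset of $G_j$ has positive $\mu_j$-measure.}

(ii) \textit{Suppose that $G_j\cap K_{jl}=\{0\}$ for all $j\ne l$. Then $\mu_j$ is concentrated on a coset $x_j+G_j$, and
\begin{equation}\label{form}
\hat\mu_j(y)=(x_j,y)\exp\{-\tfrac12p_j(y)+2\pi i\,\theta_j(r_jy)\}.
\end{equation}
Here $p_j$ is an even real $R_j$-invariant polynomial, $\theta_j:D_j\to\R/\Z$ is an odd polynomial, and both have degree at most $n$. If $\deg p_j>2$, the leading form of $p_j$ depends only on $r_jy$. The $p_j$ satisfy $(\ref{add})$, and so do the $\theta_j\circ r_j$.}

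(iii) \textit{Suppose instead that all $K_{jl}$ are finite, and let the integer $N\ge1$ annihilate them. Then the conclusion of} (ii) \textit{holds for the distributions of $N\xi_j$.}

\textbf{Proof.} \textbf{1.} The closure of $Y+R_j$ is
$$Y_j=\{y\in\R^d:\ \langle\lambda,y\rangle\in2\pi\Z\ \text{ for all }\lambda\in\Lambda_j\}.$$
Let $\omega_j$ be its Haar measure, normalized by $\int g\,d\omega_j=\sum_{\lambda\in\Lambda_j}\hat g(\lambda)$. Each $y\in Y_j$ defines a Borel character $\Pi x\mapsto e^{i\langle x,y\rangle}$, $x\in V_j$, of $G_j$. Let $\phi_j(y)$ be its integral over $G_j$ with respect to $\nu_j$. The function $\phi_j$ is real and continuous, and $\phi_j(0)=\nu_j(G_j)$. We claim that
\begin{equation}\label{jensen}
M_j^*\ge(1+c-e^c\phi_j)\,\omega_j\qquad\text{for every }c\in\R.
\end{equation}

Put $\kappa=(1+c)E_0-e^c\nu_j$, and let $\tilde\kappa$ be its $\Lambda$-periodic lift to $\R^d$. The inequality $e^{c-\psi_j}\ge1+c-\psi_j$ says that $\psi_j\ge\hat\kappa$. By Poisson's formula, $\int g\,dM_j\ge\int\hat g\,d\tilde\kappa$ for every Schwartz function $g\ge0$. Let $\tau_t$ be the Gaussian measure on $R_j$ with $\hat\tau_t(x)=\exp\{-t\,{\rm dist}(x,V_j)^2\}$. Since $M_j^*$ is $R_j$-invariant and belongs to $\mathcal H_j$,
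$$\int g\,dM_j^*=\int g*\tau_t\,dM_j^*\ge\inf_{r\in R_j}\int\hat g(x)\hat\tau_t(x)e^{i\langle x,r\rangle}d\tilde\kappa(x).$$
As $t\to\infty$, the last integral tends to $\int_{V_j}\hat g\,d\tilde\kappa$ uniformly in $r$. By the normalization of $\omega_j$, this limit equals $\int g\,(1+c-e^c\phi_j)\,d\omega_j$. This proves (\ref{jensen}).

If $\nu_j(G_j)=0$, then $\phi_j=0$, and (\ref{jensen}) is impossible for large $c$. Hence $\int\mu_j(x+G_j)\,d\mu_j(x)=\nu_j(G_j)>0$, which gives (i).

\textbf{2.} Suppose that $G_j\cap\Sigma_j\subset\{0\}$ for all $j$. By (\ref{spec}) this holds in case (ii). The Fourier transform of $M_j^*$ is supported in $\Pi^{-1}(\Sigma_j)$ because $M_j^*\in\mathcal H_j$, and in $V_j$ by invariance. So it is supported in $\Lambda_j$. It is also $\Lambda_j$-periodic, because $M_j^*$ is carried by $Y_j$. It is therefore a constant coefficient differential operator applied to the counting measure of $\Lambda_j$. This means that $M_j^*=p_j\omega_j$, where $p_j$ is a polynomial, $R_j$-invariant and nonnegative on $Y_j$.

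Poisson's formula gives $M_j^**\rho_j=p_j*\rho_j$. Convolution with $\rho(u)\rho(v)$ is injective on polynomials, so (\ref{smooth}) yields
$$\sum_jp_j(u+\eps_jv)=P(u)+Q(v).$$
At $u=v=0$ we get $\sum p_j(0)=0$, so every $p_j(0)=0$. Taking $c=p_j(y)$ in (\ref{jensen}) gives $\phi_j(y)\ge e^{-p_j(y)}$ on $Y_j$. At $y=0$ this says that $\nu_j(G_j)=1$. Hence $\mu_j$ is concentrated on a coset of $G_j$, and $\phi_j=\hat\nu_j$ on $Y$, so that $\psi_j\le p_j$ on $Y$. But $\sum\psi_j=P=\sum p_j$. Thus $\psi_j=p_j$ on $Y$, and $p_j$ is even and of degree at most $n$.

\textbf{3.} After a shift we may regard $\mu_j$ as a distribution on $V_j/\Lambda_j\cong\R^a\times T_j$. The character group of the latter is $Y_j/R_j\cong\R^a\times D_j$, and the image of $Y$ is dense in it. So $|\hat\mu_j|^2=e^{-p_j}$ there, and Lemma~3 applies to this single distribution. After another shift its phase depends only on $k\in D_j$. This gives (\ref{form}) with an odd function $\theta_j$.

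Lemma~3 also shows that $p_j(s,k)-2\langle B_js,s\rangle$ is affine in $s$. If $\deg p_j>2$, the leading form of $p_j$ is therefore affine in $s$. It is nonnegative everywhere, by scaling and continuity, so it does not depend on $s$.

In case (ii), the annihilator of $r_j(\eps_j-\eps_l)Y$ in $T_j$ is $T_j\cap K_{jl}=\{0\}$. So this subgroup is all of $D_j$, and (\ref{diff}) shows that $\theta_j$ is a polynomial of degree at most $n$. This proves (ii).

\textbf{4.} In case (iii) the sets $\Sigma_j$ are finite by (\ref{spec}). Hence $\psi_j(y)=\sum_x(x,y)p_x(y)$, with polynomials $p_x$ and finitely many $x$ satisfying $Nx=0$. So $\psi_j(Ny)$ is a polynomial, and Step~2 and the first two paragraphs of Step~3 apply to the solution formed by the $N\xi_j$.

It remains to see that its phases are polynomials. By Lemma~3 we may assume that the phase of $\hat\mu_j(s,k)$, $(s,k)\in Y$, depends only on $k\in\Z^m$. The projection of $(\eps_j-\eps_l)Y$ to $\Z^m$ is the annihilator of $K_{jl}$, and so contains $N\Z^m$. By (\ref{diff}), all differences of order $n+1$ of the phase of $\hat\mu_j(Ny)$ vanish. $\Box$

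\textbf{Remark 1.} Part (i) has two consequences for arbitrary coefficients. All solutions are degenerate if and only if all $V_j=\{0\}$. An absolutely continuous solution exists if and only if all $V_j=\R^d$, that is, if and only if (\ref{gauss}) has a positive definite solution.

\bigskip

\noindent\textbf{3. The Skitovich--Darmois theorem for regular systems of coefficients}

\bigskip

We call the system $\delta_1,\dots,\delta_n$ \emph{regular} if $G_j\cap K_{jl}\subset T_j$ for all $j\ne l$. This holds if all $K_{jl}$ are finite, since the elements of finite order of $G_j$ lie in $T_j$. It also holds if $m\le1$ or if all $V_j=\R^d$, since then $G_j\cap T=T_j$.

For functions $f_j$ on $D_j$ put
$$\Theta_f(u,v)=\sum_j\big[f_j(r_ju+r_j\eps_jv)-f_j(r_ju)-f_j(r_j\eps_jv)\big],\qquad u,v\in Y.$$
If all $f_j(0)=0$, then $\Theta_f=0$ means that the $f_j\circ r_j$ satisfy (\ref{add}). Let $c=(c_j)$ run over tuples of real homogeneous cubic forms on the lattices $D_j$. We consider three conditions.

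\smallskip

(A) $T_j\cap K_{jl}=\{0\}$ for all $j\ne l$.

(B) If $\Theta_c$ is integer-valued, then each $e^{2\pi ic_j}$ is a character of $D_j$.

(C) If $\Theta_c=0$, then $c=0$.

\smallskip

\noindent If $e^{2\pi ic_j}$ is a character, the third differences of $c_j$ are integers, so $c_j$ has rational coefficients. Scaling $c$ shows that (B) implies (C). Condition (B) says that $c\mapsto\Theta_c$ induces an injective homomorphism of one finite-dimensional torus into another. It can therefore be checked by computing the elementary divisors of an integer matrix.

\textbf{Lemma 5.} (a) \textit{If} (A) \textit{fails, there is a non-Gaussian solution.}

(b) \textit{If $\Theta_c$ is integer-valued, then for large $t$ the functions $\hat\gamma_j(y)^t\,e^{2\pi ic_j(r_jy)}$ are the characteristic functions of a solution.}

\textit{If all $V_j=\R^d$, the solutions in} (a) \textit{and} (b) \textit{can be taken absolutely continuous.}

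\textbf{Proof.} Subtract from $A_j$ a small multiple of the orthogonal projection on ${\rm span}\,\Lambda_j$. This gives $\gamma_j=\gamma_j'*\eta_j$, where $\gamma_j'$ is Gaussian with the same $V_j$, and $\eta_j$ is Gaussian with a continuous positive density on $T_j$. If $V_j=\R^d$, the factor $\gamma_j'$ is absolutely continuous. This will give the last assertion.

(a) Let $0\ne x\in T_j\cap K_{jl}$ and $\sigma=(1-\alpha)E_0+\alpha E_x$ with small $\alpha>0$. The convolution inverse $\sigma^{-1}$ is a signed measure on $T_j$ close to $E_0$ in norm. So $\eta_j*\sigma^{-1}$ is a distribution. Replace $\gamma_j$ by $\gamma_j*\sigma^{-1}$ and $\gamma_l$ by $\gamma_l*\sigma$. Since $\hat\sigma(u+\eps_jv)=\hat\sigma(u+\eps_lv)$, equation (\ref{sd}) is preserved. The function $\log|\hat\sigma|$ is bounded and not identically zero, so $\gamma_l*\sigma$ is not Gaussian.

(b) For large $t$ we have $\sum_{k\ne0}\hat\eta_j(k)^t\le1$. Then $\hat\eta_j^{\,t}e^{2\pi ic_j}$ is the sequence of Fourier coefficients of a probability density on $T_j$. The new phases satisfy (\ref{add}) by assumption. $\Box$

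\textbf{Lemma 6.} \textit{Assume} (C). \textit{If the $f_j$ are real forms of degree $\ell\ge3$ on $D_j$ and $\Theta_f=0$, then $f=0$. Moreover, the polynomials $p_j$ in $(\ref{form})$ are quadratic forms.}

\textbf{Proof.} Suppose that $f_j(r_jh)\ne0$ for some $j$ and $h$. Differentiate (\ref{add}) $\ell-3$ times in the direction $(h,0)$. We obtain a nonzero tuple of cubic forms with $\Theta_c=0$, contrary to (C).

If $\ell=\max\deg p_j>2$, then by Theorem~1 the components of degree $\ell$ of the $p_j$ have the form $f_j\circ r_j$. They satisfy (\ref{add}), which is impossible by the first part. Finally, $p_j$ is even and $p_j(0)=0$. $\Box$

\textbf{Lemma 7.} \textit{Assume} (B). \textit{If the $\theta_j:D_j\to\R/\Z$ are odd polynomials and $\Theta_\theta=0$, then all $\theta_j$ are homomorphisms.}

\textbf{Proof.} Take a counterexample whose largest degree is as small as possible. Equation (\ref{add}) is preserved by sums, by adding constants, and by simultaneous shifts of the $\theta_j$ by $r_jh$, $h\in Y$. Below we omit $j$ and write $h$ for $r_jh$. Recall that $r_j$ is onto.

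The functions $\theta(k+h)+\theta(k-h)-2\theta(k)$ are odd and of smaller degree, so they are homomorphisms. Hence $\Delta_{h'}\Delta_h^2\theta$ is constant for all $h,h'$. Put $\phi=\Delta_h\Delta_{h'}\theta$. Then $\Delta_h\phi$ and $\Delta_{h'}\phi$ are constant. Oddness of $\theta$ gives $\phi(-k)=-\phi(k-h-h')$, so $\phi(k)+\phi(-k)$ is constant. Thus $\phi-\phi(0)$ is odd, and by minimality it is a homomorphism. Hence $\deg\theta\le3$.

Lift $\theta$ to a real polynomial of degree at most 3 without constant term. By oddness, twice its quadratic part is integer-valued. So that part is $\frac12\sum_{a\le a'}n_{aa'}k_ak_{a'}$ with integers $n_{aa'}$, and modulo 1 it equals $\frac12\sum n_{aa'}k_a^2k_{a'}$. Each $\theta_j$ is therefore a homomorphism plus the reduction of a cubic form. Now (B) gives a contradiction. $\Box$

\textbf{Theorem 2.} \textit{Let $X$ be a second countable locally compact Abelian group whose connected component of zero has finite dimension. Let $n\ge2$, and let $\delta_1,\dots,\delta_n\in{\rm Aut}(X)$ be a regular system. Then all solutions are Gaussian if and only if} (A) \textit{and} (B) \textit{hold. These conditions are necessary also for systems that are not regular.}

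\textbf{Proof.} Necessity follows from Lemma~5, because the phase of a Gaussian characteristic function is a character. Conversely, regularity and (A) give $G_j\cap K_{jl}=\{0\}$, so every solution has the form (\ref{form}). By Lemma~6 the $p_j$ are quadratic forms, and by Lemma~7 the $\theta_j$ are homomorphisms. $\Box$

\textbf{Corollary 1.} \textit{Let $X$ be as in Theorem~$2$, and suppose that it contains a circle $T$ but no subgroup topologically isomorphic to $\T^2$. For any $n\ge2$ and any coefficients, all solutions are Gaussian if and only if no $G_j$ contains $T$.}

\textbf{Proof.} Here $m=1$, so the system is regular and each $T_j$ is either $\{0\}$ or $T$. Every $K_{jl}$ contains the element of order 2 of $T$. So (A) holds exactly when all $T_j=\{0\}$, and then (B) is vacuous. $\Box$

\textbf{Remark 2.} On larger tori (A) and (B) can hold with all $T_j\ne\{0\}$. Let $X=\T^3$, $n=3$, $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(-1,-1)$. Choose $f_j\in\Z^2$ with $\langle f_j,a_j\rangle=1$ and a primitive $g_j\in\Z^2$ orthogonal to $a_j$. The maps
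$$\delta_j(x,t)=\big(\langle g_j,x\rangle g_j-tf_j,\ \langle f_j,x\rangle+t\big),\qquad x\in\R^2,\ t\in\R,$$
have determinant 1. The quadratic form of $\delta_j$ is $\langle g_j,x\rangle^2+t^2$, so taking the trace in (\ref{gauss}) gives $V_j\subset\R(a_j,0)$. Equality holds, because $\delta_j(a_j,0)=(0,0,1)$ and $\sum a_j=0$. Thus $G_j=T_j$ is a circle and the system is regular.

The vectors $(\delta_l-\delta_j)(a_j,0)=(\pm g_l,*)$ are primitive, which gives (A). For $c_j(k)=t_jk^3/6$ and $v=(0,0,1)$ we have $\Theta_c=\sum t_jk_j(k_j+1)/2$, where the $k_j=r_ju$ are arbitrary integers with sum zero. If this is always an integer, the permutations of $(1,-1,0)$ show that all $t_j\in\Z$. Since $k^3/6\equiv k/6$ modulo 1, (B) holds.

\textbf{Remark 3.} For $n=2$ and $\delta_1=I$, Theorem~3 of \cite{FM18} asserts that all solutions on $\R^a\times K\times\T$ are Gaussian if $\delta_2|_\T=I$. Here $K$ is compact, connected and contains no circle. This fails when $K$ has infinite dimension, as the following example shows.

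Let $Y$ be the discrete group of Laurent polynomials $f\in\mathbb Q[x,x^{-1}]$ with $f(1)\in\Z$. It is the direct sum of a $\mathbb Q$-vector space and $\Z$, so $X=K\times\T$ with $K$ as above. Let $\eps_2$ be multiplication by $x$. Then $\delta_2|_\T=I$. Put $F(z)=f(-e^z)$ and
$$\varphi_1(f)=\int_\R F(t)^2e^{t-t^2}dt,\qquad\varphi_2(f)=\int_\R F(t)^2e^{-t^2}dt.$$
These are the weights of Stieltjes' indeterminate moment problem. The corresponding bilinear forms satisfy $\varphi_1(u,v)+\varphi_2(u,xv)=0$, so the $e^{-\varphi_j}$ give a Gaussian solution.

The function $F$ has period $2\pi i$, and $F(i\pi)=f(1)$. Cauchy's formula for $F(z)e^{-z^2}$ in the strip $0\le{\rm Im}\,z\le2\pi$ gives $|f(1)|\le C\int|F(t)|e^{-t^2}dt$. Hence $f(1)^2\le C'\varphi_1(f)$. So the first distribution has a Gaussian factor with a positive density on $\T$, and the construction in Lemma~5(a) yields a non-Gaussian solution. The argument in \cite{FM18} uses that an injective operator $I-\alpha$ is onto, which is valid only in finite dimension.

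\bigskip

\noindent\textbf{4. Absolutely continuous solutions and the number of random variables}

\bigskip

In this section $X=\R^b\times\T^m$ with $m\ge1$. Multiplying $L_2$ by $\delta_1^{-1}$, we assume that $\delta_1=I$. By Remark~1, if an absolutely continuous solution exists, then $V_j=\R^d$, $T_j=T$ and $D_j=\Z^m$ for all $j$.

\textbf{Theorem 3.} \textit{Let $X=\R^b\times\T^m$, $m\ge1$. For any $n\ge2$ and any coefficients, if there is an absolutely continuous solution, then there is an absolutely continuous solution that is not Gaussian.}

\textbf{Proof.} By Lemma~5 it suffices to show that (A) or (B) fails.

\textbf{1.} Let $n=2$. By (\ref{gauss}), $\delta_2=-A_1A_2^{-1}$ has only negative eigenvalues. So the determinant of $I-\delta_2$ on $\Lambda$ exceeds 1, and $K_{12}\ne\{0\}$.

\textbf{2.} Let $n\ge3$, and suppose that (A) holds. Let $F,H$ be the reductions modulo 2 of the maps induced on $\Z^m$ by $\eps_2,\eps_3$. Then $F$, $H$, $F-I$, $H-I$ and $F-H$ are invertible, and in particular $m\ge2$. We find symmetric matrices $S_1,S_2,S_3$ over $\F_2$ with zero diagonals, not all zero, such that
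\begin{equation}\label{alt}
S_1+S_2F+S_3H=0.
\end{equation}
This is enough. Put $c_j(k)=\frac12\sum_{a<a'}(S_j)_{aa'}k_a^2k_{a'}$ for $j\le3$ and $c_j=0$ for $j>3$. For $j\le 3$ we have $c_j(k+k')-c_j(k)-c_j(k')\equiv\frac12\langle k,S_jk'\rangle$ modulo 1, so $c$ violates (B).

If $m\ge4$, equation (\ref{alt}) has $3m(m-1)/2>m^2$ unknowns, and hence a nonzero solution. If $m=2$, then $F$ and $H$ are the two matrices with characteristic polynomial $t^2+t+1$. So $I+F+H=0$, and we take $S_1=S_2=S_3\ne0$.

Let $m=3$. The characteristic polynomial of $F$ is irreducible. Identify $\F_2^3$ with $\F_8$ so that $F$ is a multiplication, and write $Hx=h_0x+h_1x^2+h_2x^4$. Suppose that exactly one of $h_1,h_2$ is nonzero. Since $x\mapsto x$ and $x\mapsto x^3$ permute $\F_8\setminus\{0\}$, the map $H-t$ is then singular for every $t\ne h_0$. This contradicts the invertibility of $H$ and $H-I$. Hence $h_1=\beta h_2^2$ for some $\beta\ne0$.

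It follows that $F$ and $H$ are self-adjoint for the nondegenerate symmetric form ${\rm Tr}(\beta xy)$. If $\Gamma$ is its Gram matrix, then $\Gamma^{-1}$, $F\Gamma^{-1}$ and $H\Gamma^{-1}$ are symmetric. Therefore ${\rm tr}\big((S_1+S_2F+S_3H)\Gamma^{-1}\big)=0$ for all $S_j$. The left side of (\ref{alt}) is thus a linear map between spaces of dimension 9 that is not onto, and it has a nonzero kernel. $\Box$

Call a solution \emph{almost Gaussian} if all $N\xi_j$ are Gaussian for some integer $N\ge1$. Equivalently, the images of the $\mu_j$ modulo some finite subgroup of $X$ are Gaussian.

\textbf{Theorem 4.} \textit{Let $X=\R^b\times\T^m$, and let all $K_{jl}$ be finite. Then all solutions are almost Gaussian if and only if} (C) \textit{holds. Condition} (C) \textit{is necessary for arbitrary coefficients.}

\textbf{Proof.} If (C) fails, scale $c$ so that one of its coefficients is irrational. For the corresponding $j$, the function $e^{2\pi ic_j(Nk)}$ is not a character for any $N\ge1$. So the solution in Lemma~5(b) is not almost Gaussian.

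Assume (C). By Theorem~1(iii) we may suppose that the solution has the form (\ref{form}), and by Lemma~6 the $p_j$ are quadratic forms. Lift the $\theta_j$ to real polynomials $f_j$ without constant terms. Then $\Theta_f$ is integer-valued, so it has rational coefficients. On forms of each degree $\ell\ge3$, the map $f\mapsto\Theta_f$ is defined over $\mathbb Q$, and it is injective by Lemma~6. So the components of $f_j$ of degree at least 3 are rational. The quadratic component is rational because $f_j(k)+f_j(-k)\in\Z$. Hence $\theta_j(Nk)$ is a homomorphism for a suitable $N$. $\Box$

To verify (C) for five random variables we need a statement on interpolation by cubics. For quadrics, generic arrangements of subspaces were treated in \cite{CCG}.

\textbf{Lemma 8.} \textit{There are an even $m$ and matrices $\delta_1=I,\delta_2,\dots,\delta_5\in SL_m(\C)$ with the following property. Any cubic forms given on the seven subspaces
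$$Z_0=\C^m\times\{0\},\qquad Z_\infty=\{0\}\times\C^m,\qquad Z_j=\{(t,\delta_jt):t\in\C^m\},\quad1\le j\le5,$$
are the restrictions of a single cubic form on $\C^{2m}$.}

\textbf{Proof.} \textbf{1.} Take the directed multigraph on $\{2,3,4,5\}$ with eleven arrows from each vertex to each of the other three. Its fundamental group is free, hence residually finite. So it has a finite covering graph with no cycles of length less than 5, directions being ignored. Let $\mathcal I=\mathcal I_2\cup\dots\cup\mathcal I_5$ be the vertex set of this cover, divided into fibres, and put $m=|\mathcal I|$. This number is even and greater than 12. The letters $a,b,c$ now denote vertices.

Write a point of $\C^{2m}$ as $(z_a)_{a\in\mathcal I}$ with $z_a\in\C^2$. Put $\eta=(0,1)$ and
$$w_{0a}=(1,0),\quad w_{\infty a}=\eta,\quad w_{1a}=(1,1),\quad w_{ja}=(1,d_{ja})\ \ (2\le j\le5),$$
where $\prod_ad_{ja}=1$. For a parameter $\tau$, define $Z_j$ by $z_a=t_aw_{ja}$, except that
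$$z_a=t_aw_{ja}+\tau\sum_{b\to a}t_b\,\eta\qquad\text{if }2\le j\le5\text{ and }a\in\mathcal I_j.$$
There are no arrows inside $\mathcal I_j$. So the matrix $\delta_j$ is triangular in a suitable order of the vertices, and $\det\delta_j=1$.

\textbf{2.} For generic $d_{ja}$ the following hold for distinct $a,b,c$.

(G1) Any four of the points $w_{ja}$ impose independent conditions on cubics in $z_a$. Any six of the points $(w_{ja},w_{jb})$ do so on forms of bidegree $(2,1)$. The seven points $(w_{ja},w_{jb},w_{jc})$ do so on trilinear forms. We denote by $\Phi_{abc}\ne0$ the trilinear form vanishing at these seven points; it is unique up to a factor.

(G2) $\Phi_{abc}(w_{ja},w_{jb},\eta)\ne0$ for $2\le j\le5$.

(G3) Let $2\le j\le5$ and $a\notin\mathcal I_j$, and let $S$ be the set of the eleven $b\in\mathcal I_j$ with $a\to b$. Then the forms
$$\Phi_{abc}(w_{ja},\,t_bw_{jb}+t_a\eta,\,t_cw_{jc}+t_a\eta),\qquad b,c\in S,\ b\ne c,$$
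span the same space as $t_a^2$ and the $t_at_b$, $b\in S$.

Each condition involves at most twelve vertices, so the constraint on $\prod_ad_{ja}$ plays no role. Each is open, and is unaffected by projective changes of the coordinates $z_a$ and by replacing $\eta$ with another vector independent of the relevant $w$. So it suffices to satisfy each condition by some configuration of points. Property (G1) holds because generic points impose independent conditions on a linear system, up to its dimension. For (G2), note that $w_{ja}\otimes w_{jb}\otimes\C^2$ and six generic decomposable tensors span $(\C^2)^{\otimes3}$.

For (G3), take the $w_{ia}$ generic. For $b\in S$ use the affine coordinate in which $t_bw_{jb}+t_a\eta$ is the point $t_b/t_a$. Then $w_{jb}=\infty$, and the other six points form a vector $p_b\in\C^6$, which we take with distinct entries. Let $M$ be the affine map $x\mapsto\alpha x+\beta$, $\alpha\ne0$. Suppose that $p_c$ and $Mp_b$ differ in exactly one position $k$.

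The six points with index other than $k$ then lie on the surface $z_c=Mz_b$. There the trilinear forms restrict onto the forms of bidegree $(1,2)$ in $(z_a,z_b)$, so these six points are independent. The seventh lies off the surface. Thus all seven are independent, and
$$\Phi_{abc}=\det(z_a,w_{ka})\det(z_c,Mz_b).$$
The corresponding form in (G3) is a nonzero multiple of $t_a(t_c-\alpha t_b-\beta t_a)$.

Assign a generic vector $p$ to one vertex $b_0\in S$. Pass from $p$ to $p+(1,\dots,1)$ by changing one entry at a time, and assign the five intermediate vectors to five further vertices. Passing from $p$ to $2p$ in the same way uses the last five. The first chain gives the linear equations $t_{b_0}=t_{b_1}=\dots=t_{b_5}=t_{b_0}+t_a$. The second gives $t_{b_0}=t_{b_6}=\dots=t_{b_{10}}=2t_{b_0}$. Together they have only the zero solution. This proves (G3), since all the forms in (G3) are divisible by $t_a$.

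\textbf{3.} Write the restriction map as a matrix in monomial bases. For a monomial $\mathfrak m$, let $|\mathfrak m|$ be the number of vertices it involves. Multiply the entry leading from a monomial $\mathfrak m$ in $z$ to a monomial $\mathfrak n$ in $t$ by $\tau^{|\mathfrak n|-|\mathfrak m|}$. For $\tau\ne0$ this preserves the rank.

A term obtained by $i$ substitutions of some $\tau t_b\eta$ for some $z_a$ has $|\mathfrak n|\ge|\mathfrak m|-i$. So the new matrix is polynomial in $\tau$. Its value $R$ at $\tau=0$ keeps exactly those terms in which every substitution removes a vertex $a$ of $\mathfrak m$ in favour of a vertex $b\to a$ of $\mathfrak m$ that is not removed. It suffices to show that $R$ is onto, for then the restriction map is onto for small $\tau\ne0$.

\textbf{4.} Let $\mathcal R$ be the range of $R$. Write $[\mathfrak n]_j$ for the tuple equal to $\mathfrak n$ on $Z_j$ and to zero on the other six subspaces.

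In the situation of (G3), the only arrows among $a,b,c$ are $a\to b$ and $a\to c$. So $R\Phi_{abc}$ is $t_a$ times the form in (G3) on $Z_j$, and is zero on the other subspaces. Hence $\mathcal R$ contains $[t_a^3]_j$ and $[t_a^2t_b]_j$ for $b\in S$. For each $a$ this gives $[t_a^3]_j$ for three values of $j$. By (G1), cubics in $z_a$ supply the other four.

Modulo these cubes, a form $\Phi$ of bidegree $(2,1)$ in $(z_a,z_b)$ is sent to $\sum_j\Phi(w_{ja},w_{jb})[t_a^2t_b]_j$. By (G1), if $[t_a^2t_b]_j\in\mathcal R$ for one $j$, then this holds for all $j$. We have found such a $j$ when $a\to b$.

If $a,b$ are not adjacent, they have at most one common neighbour. Choose $c\in\mathcal I_j$ with $a\to c$ and $c$ not adjacent to $b$. By (G2), $R\Phi_{abc}$ is a nonzero multiple of $[t_a^2t_b]_j$.

If $b\to a$, choose any $c\in\mathcal I_j$ with $a\to c$. Then $R\Phi_{abc}$ is a nonzero multiple of $[t_a^2t_b]_j$ plus a multiple of some $[t_b^2t_c]_i$. The latter lies in $\mathcal R$, because $b,c$ are not adjacent.

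Thus $\mathcal R$ contains all monomials involving at most two vertices. Modulo these, (G1) for trilinear forms gives all $[t_at_bt_c]_j$. $\Box$

\textbf{Theorem 5.} (a) \textit{Let $X=\R^b\times\T^m$, $m\ge1$, and suppose that there is an absolutely continuous solution. If $n(m+2)>6m$, in particular if $n\ge6$, then there is an absolutely continuous solution that is not almost Gaussian.}

(b) \textit{There is an $m$ such that for each $n\in\{2,3,4,5\}$ some $\delta_1,\dots,\delta_n\in{\rm Aut}(\T^m)$ admit absolutely continuous solutions, and all solutions for these coefficients are almost Gaussian.}

\textbf{Proof.} (a) The tuples $c$ form a space of dimension $nm(m+1)(m+2)/6$. The polynomial $\Theta_c$ is a sum of forms of bidegrees $(2,1)$ and $(1,2)$ in two sets of $m$ variables. So it lies in a space of dimension $m^2(m+1)$, and (C) fails. The solution constructed in the proof of Theorem~4 is absolutely continuous by Lemma~5.

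(b) The property in Lemma~8 holds on a nonempty Zariski open subset of $SL_m(\C)^4$. Consider the products $CC'$ of positive definite symmetric integer matrices of determinant 1. They are Zariski dense in $SL_m(\C)$. Indeed, $SL_m(\Z)$ is Zariski dense in $SL_m(\C)$, so the closure of the matrices $gg^\top hh^\top$, $g,h\in SL_m(\Z)$, contains all products of two real positive definite matrices of determinant 1. These include every matrix of $SL_m(\R)$ with distinct positive eigenvalues, and such matrices form an open subset of $SL_m(\R)$.

Since $m$ is even, we can therefore choose $\delta_j=-C_jC_j'$, $2\le j\le5$, with the property in Lemma~8. For $2\le n\le5$ use $\delta_1=I,\delta_2,\dots,\delta_n$. The positive definite matrices
$$A_1=C_2+\dots+C_n,\qquad A_j=(C_j')^{-1}\quad(2\le j\le n)$$
satisfy (\ref{gauss}), so there is an absolutely continuous solution.

The interpolation property forces $Z_j\cap Z_l=\{0\}$, so all $K_{jl}$ are finite. Suppose that $\Theta_c=0$, that is,
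$$\sum_jc_j(u+\eps_jv)=c_0(u)+c_\infty(v)$$
for some cubic forms $c_0,c_\infty$. Apply both sides, as differential operators with constant coefficients, to a cubic form $\Phi$ on $\C^{2m}$. We get
$$\sum_jc_j(\partial_t)\,\Phi(t,\delta_jt)=c_0(\partial_t)\,\Phi(t,0)+c_\infty(\partial_t)\,\Phi(0,t).$$
The restrictions of $\Phi$ can be prescribed arbitrarily, so all $c_j=0$. Thus (C) holds, and Theorem~4 completes the proof. $\Box$

\end{document}
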